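\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Distribution-free Complexity of Learning\\ Probabilistic Decision Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic decision list scans a sequence of tests, and the first test that holds sets the bias of the label. Kearns and Schapire showed in 1990 that such lists are efficiently learnable under every distribution if their biases satisfy a monotonicity condition. The general case has remained unresolved. This paper answers it negatively, assuming that learning parity with noise (LPN) is hard. We show that a polynomial-time learner, with any hypothesis class, would solve constant-noise LPN in dimension $\ell$ in time $2^{\tilde O(\ell^{7/8})}$, whereas the best known algorithm takes time $2^{O(\ell/\log\ell)}$. We also show that the difficulty comes from {\it ties} between biases. If at most $s$ rules have nearly equal biases, then a list over $N$ variables is properly learnable in time $(2N+2)^{s}$ times a polynomial, and an unconditional statistical query lower bound shows that this exponent is optimal up to an additive constant. Our algorithm draws on a description of attention heads by a token order and an injective readout, which we carry over to random labels.
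\end{abstract}

\section{Introduction}
Decision lists \citep{rivest} are a basic example of a class that can be learned in polynomial time under every input distribution. Their probabilistic version attaches a probability to each rule in place of a label \citep{ks,yamanishi}, and is widely used as an interpretable risk model \citep{letham,falling}. Polynomially many samples suffice to learn it, but efficient algorithms have been known only in special cases. \citet{ks} treated lists whose probabilities get closer and closer to a given value as one moves down the list. \citet{aiello} treated arbitrary lists under the uniform distribution. To our knowledge, the remaining question has been open since then:
\begin{center}
{\it Can every probabilistic decision list be learned in polynomial time under every distribution?}
\end{center}
The answer turns out to be negative, which raises a second question:
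\begin{center}
{\it Which property of a list governs the cost of learning it?}
\end{center}

We approach the second question with an idea of \citet{huang}. They describe the data that an attention head can fit by two objects. One is an order, which selects the optimal token of a sentence. The other is a readout, their collocation, which maps that token to the next token. Because the readout is injective, the labels reveal which token was optimal, and the order can be built from the data. A probabilistic decision list has the same structure, with tests as tokens and a coin as the readout. A single coin flip does not identify the rule that fired, but we show that injectivity still reveals the order. The argument fails only at ties, and our hard instances are built from ties. The results are as follows.

\begin{itemize}[leftmargin=*]\itemsep=0pt
\item We measure the failure of injectivity by the largest number $s$ of rules whose biases lie in an interval of length $\gamma$. We give a proper, distribution-free learner with running time $(2N+2)^s\,\mathrm{poly}(N,1/\epsilon,1/\gamma)$. In particular, lists with randomly perturbed biases are learnable in polynomial time.

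\item Second, and this is our main result, we prove that general lists are not learnable in polynomial time unless LPN can be solved in time $2^{\tilde O(\ell^{7/8})}$. The result holds for improper learners. It also holds for the weaker goal of classifying almost as well as the Bayes rule.

\item Third, we prove an unconditional lower bound for statistical query algorithms. It matches the exponent $s$ of our algorithm up to an additive constant. It is superpolynomial already for lists that use only the probabilities $0$, $1/2$ and $1$.
\end{itemize}

\section{Related Work}
\citet{rivest} learned deterministic lists by repeatedly removing a test on which the label is constant, and \citet{kearns} introduced statistical queries to make such algorithms tolerate random classification noise. \citet{ks} handled $\omega$-converging lists, in which the distance of the probabilities from a known value $\omega$ does not increase along the list. The method of \citet{yamanishi} covers all lists but is not computationally efficient. Our algorithm keeps Rivest's outer loop and adds a new certificate that the bias is nearly constant.

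Hardness of learning with noisy labels is known for richer models. \citet{ckmy} proved a statistical query lower bound for halfspaces with Massart noise, and \citet{dkmr} proved cryptographic hardness. There the noise rate may vary arbitrarily with the input, whereas here it must itself be computed by a decision list. The closest lower bound is due to \citet{dmrt}, who showed that multiclass linear classifiers with random classification noise are hard for statistical queries once there are three labels. Three-valued decision lists are a very restricted kind of multiclass linear classifier, so their result does not imply ours. Subexponential hardness of LPN was used as evidence against efficient learning by \citet{kkms}.

Our lower bounds use several known tools. The interpolation nodes in Lemma~\ref{lem:override} follow the dual polynomial for OR of \citet{spalek}. Repeated overriding is the dual form of the ODD-MAX-BIT argument of \citet{beigel}; see \citet{thaler}. Removing mass from inputs of high Hamming weight goes back to \citet{rs} and \citet{bt}. Lemma~\ref{lem:plant} applies the sharing scheme of \citet{shamir} and is a form of subspace LPN \citep{pietrzak}. Indicator encodings of secret bits appear in \citet{dv}, and the orthogonality argument for statistical queries is from \citet{bfjkmr}. What we add is a dual witness on few coordinates with two-sided pointwise bounds, and a way to turn it into data whose conditional mean is a decision list.

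Token orders also describe attention in \citet{li} and \citet{wu}. Like \citet{huang}, these works analyze training dynamics. We borrow the structural idea for our algorithm and use none of their convergence estimates.

\section{Problem Setup}
{\bf Notations.} Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$. For a real function $\psi$ on a finite set, $\|\psi\|_1=\sum_u|\psi(u)|$. For $z\in\{0,1\}^R$ and a set $T$ of coordinates, $\chi_T(z)=(-1)^{\sum_{p\in T}z_p}$ and $\hat H(T)=2^{-R}\sum_zH(z)\chi_T(z)$.

{\bf Probabilistic decision lists.} A {\em test} on $\{0,1\}^N$ is a literal or the constant $\top$. Let $\Vc$ be the set of tests, and let $V=|\Vc|=2N+1$. A list is a sequence of rules $(b_1,v_1),\dots,(b_M,v_M)$ with distinct tests $b_j$, with $b_M=\top$, and with {\em biases} $v_j\in[-1,1]$. It defines $f(x)=v_j$, where $b_j$ is the first test that is true on $x$. An example is a pair $(x,y)$ with $y\in\{\pm1\}$ and $\Eb[y\mid x]=f(x)$. Thus rule $j$ has probability $(1+v_j)/2$. The distribution of $x$ is arbitrary and unknown.

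{\bf Learning goals.} Following \citet{ks}, we consider two goals. A {\em model of probability} is a function $g$ with $\Eb|g(x)-f(x)|\le\epsilon$. A {\em decision rule} is a $\{\pm1\}$-valued function $g$ whose error exceeds the Bayes error by at most $\epsilon$, that is,
\begin{equation}\label{eq:rule}
\Eb[y\,g(x)]\ge\Eb|f(x)|-2\epsilon .
\end{equation}
A learner outputs $g$ as a circuit and must succeed with probability $2/3$. The sign of a model of probability is a decision rule. We prove our upper bound for the first goal and our lower bounds for the second.

{\bf Statistical queries.} A statistical query of tolerance $\tau$ is a function $\phi(x,y)\in[-1,1]$. The answer may be any number within $\tau$ of $\Eb\phi$.

{\bf Learning parity with noise.} Fix a rational noise rate $\eta\in(0,1/2)$. In dimension $\ell$, an algorithm draws independent samples $(\mathbf a,\beta)$ with $\mathbf a$ uniform in $\Fb_2^\ell$. In the {\em planted} case, $\beta=\langle\mathbf a,\sigma\rangle+e$ for a fixed secret $\sigma$ and an independent bit $e$ with $\Pr[e=1]=\eta$. In the {\em null} case, $\beta$ is an independent uniform bit. To solve LPN is to distinguish the two cases with advantage $1/2$ for every secret. The best known running time is $2^{O(\ell/\log\ell)}$ \citep{bkw}.

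\section{Spread Lists and Order-Recovery Algorithm}
We first state a quantitative form of injectivity, and then use it to recover a valid order of the tests.

\subsection{Spread Lists}
\begin{definition}[Spread list]
A list is $(s,\gamma)$-spread if every closed interval of length $\gamma$ contains $v_j$ for at most $s$ indices $j$.
\end{definition}

The case $s=1$ corresponds to the injective collocation of \citet{huang}. To see why it helps, suppose we wish to certify that $f\approx a$ on a region $C$. Among the tests of the list that occur in $C$, the first one displays its bias exactly. If that bias is far from $a$, we reject. If it is close to $a$, the rule can hide the rules below it.

\begin{example}
Take the list $(x_1,0),(x_2,1),(\top,-1)$. Let $x_1,x_2$ be independent, with $\Pr[x_1=0]=\delta$ and $x_2$ uniform. Conditioned on any single test, the mean label is within $\delta$ of $0$. Once the inputs with $x_1=1$ are discarded, the test $x_2$ displays the bias $1$.
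\end{example}

In a spread list at most $s$ rules can hide others in this way, so we can try every way of discarding them.

\subsection{Learning Algorithm}
Decreasing $\gamma$ preserves spreadness, so assume $\gamma\le\epsilon\le1$. Put
\[
\lambda=\frac{\epsilon}{8V^3},\qquad \tau=\frac{\lambda\gamma}{16}.
\]
For each conjunction $C$ that we meet, fix estimates $\hat p(C)$ of $\Pr[C]$ and $\hat e(C)$ of $\Eb[y\one_C]$, each with error at most $\tau$. Write $\hat v(C)=\hat e(C)/\hat p(C)$. Let $\mathcal A\subset[-1,1]$ be a grid of size $O(1/\gamma)$ that is within $\gamma/8$ of every point of $[-1,1]$.

The {\em core} of a conjunction $C$ is computed as follows. While some undeleted test $b$ has $\hat p(C\wedge b)<\lambda$, delete $b$ and replace $C$ by $C\wedge\neg b$. The tests that are never deleted are said to {\em survive}.

For $\Bc\subseteq\Vc$, let $C_\Bc$ be the core of $C\wedge\bigwedge_{b\in\Bc}\neg b$. We say that $(C,a)$ {\em passes} if
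\[
|\hat v(C_\Bc\wedge b)-a|\le\gamma/4
\]
for every $\Bc$ with $|\Bc|\le s$ and every test $b$ that survives in $C_\Bc$.

\begin{algorithm}[h]
\caption{Order recovery}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Initialization:} $C=\top$, and $g$ is the empty list.
\REPEAT
\STATE Find a test $b$ not yet in $g$ and a value $a\in\mathcal A$ such that $(C\wedge b,a)$ passes.
\STATE Append $(b,a)$ to $g$, and replace $C$ by $C\wedge\neg b$.
\UNTIL{$b=\top$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every $(s,\gamma)$-spread list and every distribution, Algorithm~\ref{alg} outputs a list $g$ with $\Eb|g-f|\le\epsilon$. It makes $O((2N+2)^{s+4})$ statistical queries of tolerance $\tau$. With probability $1-\delta$, it can be run on $O((N+\log(1/\delta))/\tau^2)$ examples in time $(2N+2)^s\,\mathrm{poly}(N,1/\epsilon,1/\gamma,\log(1/\delta))$.
\end{theorem}

\begin{corollary}\label{cor:smooth}
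Suppose the biases are drawn independently from densities bounded by $D$. Then, with probability $1-\delta$ over the biases, the list is learned under every distribution in time $\mathrm{poly}(N,D,1/\epsilon,1/\delta)$.
\end{corollary}

\section{Hardness of Learning General Lists}
By Theorem~\ref{thm:alg}, a hard list needs many nearly tied rules. We put rules of bias $0$ at the top and call them {\em guards}. They conceal the distribution of the inputs that get past them. Below the guards we put rules of alternating sign, whose effects cancel in all low-order statistics.

\subsection{Cancellation along an Order}
Let $\Uc=\{0,\dots,K-1\}^w$. We call $u\in\Uc$ a {\em pattern}, its coordinates {\em slots}, and their values {\em levels}. A function $\psi:\Uc\to\mathbb R$ is {\em $t$-balanced} if $\sum_u\psi(u)\phi(u)=0$ for every $\phi$ that depends on at most $t$ slots.

For $t\ge1$, let $J$ be the least positive integer such that
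\begin{equation}\label{eq:J}
(2w+1)^t\le2^{J-2},\qquad\text{where } w=t+8t^2J .
\end{equation}
Then $J=O(t\log2t)$ and $w=O(t^3\log2t)$. For $K\ge2$, put
\[
P=K^w,\qquad L=\Big\lfloor\frac{K-1}{2J}\Big\rfloor,\qquad \zeta_j=(-1)^j\,2^{-\lceil j/(2J)\rceil}.
\]

\begin{proposition}\label{prop}
There are functions $m:\Uc\to[1,4P^2]$ and $\xi:\Uc\to\mathbb R$ such that, with $\psi(u)=m(u)\,\zeta_{\max u}$,
\[
\psi+\xi\ \text{ is $t$-balanced},\qquad \|\xi\|_1\le3P\,2^{-L}.
\]
Both functions are rational and computable in time $P^{O(1)}$.
\end{proposition}

The number of slots does not depend on $K$. For fixed $t$, the error $\xi$ is therefore exponentially small in $K$, while the number of patterns is only polynomial in $K$. Hiding the patterns will shrink the signal by a factor that depends on $P$, and this gap keeps the signal far above the error.

\subsection{Hardness from LPN}
\begin{theorem}\label{thm:lpn}
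Fix $1\le c<8/7$. Suppose a decision rule for every probabilistic decision list can be learned under every distribution in time $\exp(O(\log^c(N/\epsilon)))$. Then, for every constant noise rate, LPN in dimension $\ell$ can be solved in time
\[
\exp\big(O(\ell^{7c/8}\log^5\ell)\big).
\]
This holds even if the learner only works for lists with $|v_1|\le|v_2|\le\dots\le|v_M|$.
\end{theorem}

Polynomial time is the case $c=1$. It is therefore ruled out by the following assumption.

\begin{assumption}\label{assm}
For some constant noise rate, LPN cannot be solved in time $O(2^{\ell^{0.9}})$.
\end{assumption}

Some assumption is needed, since $\mathrm P=\mathrm{NP}$ would make empirical risk minimization efficient. Lists with $|v_1|\ge\dots\ge|v_M|$ are learnable by the algorithm of \citet{ks}. Theorem~\ref{thm:lpn} shows that reversing their monotonicity condition makes the problem hard.

\subsection{Hardness for Statistical Queries}
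\begin{theorem}\label{thm:sq}
Let $n$ be a sufficiently large prime, and let $2\le s\le(\log n)^{1/5}$. There are $N\le n\log^6n$ and
\[
\epsilon=\exp(-O(s^4\log s\,\log\log n))=n^{-o(1)}
\]
with the following property. For every $\tau\ge n^{-s}$, learning a decision rule takes at least $\tau^2n^s/40$ statistical queries of tolerance $\tau$. This holds for each of two classes: (i) lists with biases in $\{-1,0,1\}$, and (ii) $(s,\log^{-6}n)$-spread lists.
\end{theorem}

Take $s=\lfloor(\log n)^{1/5}\rfloor$ and $\tau=n^{-s/3}$ in (i). Then the number of queries or the inverse tolerance must be $N^{\Omega(\log^{1/5}N)}$. Three values are the fewest possible, because a list with two prescribed values is $\omega$-converging for their midpoint.

For fixed $s$, Algorithm~\ref{alg} learns class (ii) with $O(N^{s+4})$ queries of tolerance $N^{-3-o(1)}$. At that tolerance the lower bound is $N^{s-6-o(1)}$. Hence the exponent in Theorem~\ref{thm:alg} is optimal for statistical queries up to an additive constant.

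\subsection{Proof Sketch of Theorem~\ref{thm:lpn}}
An input consists of many short pieces, called shares. Each share determines one hidden bit through the secret. A list can read a few hidden bits per rule, but the reduction does not know any of them. The difficulty is to make the conditional mean of the label a decision list all the same.

{\bf Step 1 (Lemma~\ref{lem:plant}).} One LPN sample lets us bias the parity of any sufficiently large set of hidden bits. In the null case the resulting input is uniform.

{\bf Step 2 (Lemma~\ref{lem:mix}).} We represent each pattern $u$ by one string $z^u$ of hidden bits. Since $\psi+\xi$ is balanced, it expands into large parities, so Step 1 can plant it as the correlation with the label. Separately, we plant the weight $m(u)$ in the distribution of the input. A repetition code lets us undo the LPN noise exactly on the strings $z^u$.

{\bf Step 3 (Lemma~\ref{lem:list}).} The conditional mean is the ratio of these two quantities. Up to the error $\xi$, it is proportional to $\zeta_{\max u}$ on $z^u$ and is $0$ elsewhere. Guards catch all the other strings, and the remaining rules scan the levels from the top down.

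\section{Consequence for Next-token Prediction}
\citet{huang} study the one-layer transformer $\mathrm T_\theta(X)=\mathrm{softmax}(W_{\rm ov}X\,\mathrm{softmax}(X^\top W_{\rm kq}x_{\rm last}))$ with orthonormal token embeddings. They prove fast training when next tokens are deterministic and the collocation is injective. With random next tokens, no efficient learner exists in general, even if the data come from the model itself.

\begin{corollary}\label{cor:ntp}
Under Assumption~\ref{assm}, no algorithm that runs in time polynomial in the vocabulary size and $1/\epsilon$ learns the next-token distribution of every $\mathrm T_\theta$, under every distribution of sentences without repeated tokens, to expected total variation error $\epsilon$.
\end{corollary}

\section{Conclusion}
We showed that probabilistic decision lists are not learnable in polynomial time. The result is conditional on LPN for general algorithms and unconditional for statistical query algorithms. Lists with a bounded number of ties are learnable, and that number determines the exponent of the statistical query complexity up to an additive constant. Our lower bounds are quasi-polynomial and require $\epsilon\to0$. They do not decide whether a quasi-polynomial algorithm exists, or whether each fixed $\epsilon$ admits a polynomial one.

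\appendix

\section{Proof of Theorem~\ref{thm:alg} and Corollary~\ref{cor:smooth}}

\subsection{Supporting Lemma}
We use three facts about the estimates. First, if $f$ equals a constant $v$ on $C$ and $\hat p(C)\ge\lambda$, then $|\hat e(C)-v\hat p(C)|\le2\tau$, so
\begin{equation}\label{eq:est}
|\hat v(C)-v|\le2\tau/\lambda=\gamma/8 .
\end{equation}
Second, passing to a core removes probability at most $V(\lambda+\tau)\le2V\lambda$. Third, a test that is false throughout a conjunction does not survive in its core, because $\tau<\lambda$.

\begin{lemma}\label{lem:pass}
(i) If $f$ is constant on $C$, then $(C,a)$ passes for some $a\in\mathcal A$.
(ii) If $(C,a)$ passes, then $\Pr[\,C\text{ and }|f-a|>\gamma/2\,]\le2V^2\lambda$.
\end{lemma}

\begin{proof}
For (i), choose $a$ within $\gamma/8$ of the constant. Every surviving test $b$ has $\hat p(C_\Bc\wedge b)\ge\lambda$, so \eqref{eq:est} applies.

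For (ii), call an index $j$ {\em near} if $|v_j-a|\le\gamma/2$, and {\em far} otherwise. At most $s$ indices are near. Fix a far index $j$, and let $\Bc=\{b_i:i<j,\ i\text{ near}\}$.

We claim that $b_j$ does not survive in $C_\Bc$. Suppose it does, and let $i\le j$ be the least index such that $b_i$ survives. The tests in $\Bc$ do not survive, so $i$ is far. The tests $b_1,\dots,b_{i-1}$ were deleted and are false on $C_\Bc$. Hence $f=v_i$ on $C_\Bc\wedge b_i$. By \eqref{eq:est},
\[
|\hat v(C_\Bc\wedge b_i)-a|>\gamma/2-\gamma/8>\gamma/4,
\]
which contradicts the assumption that $(C,a)$ passes.

Now take an input in $C$ whose first true test is $b_j$. It falsifies every test in $\Bc$, but it is not in $C_\Bc$, since $b_j$ was deleted. Such inputs therefore have probability at most $2V\lambda$. Summing over the at most $V$ far indices proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
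In any round, let $b_j$ be the first test of the target list that is not yet in $g$. All earlier tests are false on $C$, so $f=v_j$ on $C\wedge b_j$. By Lemma~\ref{lem:pass}(i), line 3 finds a pair. The algorithm therefore stops within $V$ rounds.

The regions $C\wedge b$ chosen in these rounds partition the inputs, and $g$ equals the chosen value $a$ on each. Lemma~\ref{lem:pass}(ii) gives
\[
\Eb|g-f|\le\gamma/2+2\cdot V\cdot2V^2\lambda\le\epsilon .
\]
There are at most $V$ rounds, $V$ candidate tests per round, and $(V+1)^s$ sets $\Bc$. Each core takes $O(V^2)$ queries, and the queries do not depend on $a$. This gives the query bound. There are at most $3^N+1$ distinct conjunctions, so Hoeffding's inequality and a union bound give the sample bound. The time bound follows. \qed

\subsection{Proof of Corollary~\ref{cor:smooth}}
Two given biases are within $\gamma$ of each other with probability at most $2\gamma D$, and there are at most $V^2/2$ pairs. For $\gamma=\delta/(DV^2)$, the list is thus $(1,\gamma)$-spread with probability at least $1-\delta$. Apply Theorem~\ref{thm:alg}. \qed

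\section{Proof of Proposition~\ref{prop}}
Write $\psi\equiv\psi'$ if $\psi-\psi'$ is $t$-balanced. Let $\delta_u$ be the unit mass at $u$. The {\em weight} of a pattern is its number of nonzero slots.

\subsection{Supporting Lemmas}

\begin{lemma}[Erasing]\label{lem:erase}
For every pattern $u$ there is $\nu\equiv\delta_u$ with $\|\nu\|_1\le(2w+1)^t$, supported on patterns of weight at most $t$ whose levels are at most $\max u$.
\end{lemma}

\begin{proof}
Expand $\delta_u=\bigotimes_{i=1}^w\big(\delta_0+(\delta_{u_i}-\delta_0)\big)$. A term with more than $t$ difference factors is $t$-balanced, because a function of $t$ slots ignores one of those slots. Let $\nu$ be the sum of the other terms. Its support is as claimed, and $\|\nu\|_1\le\sum_{i\le t}2^i\binom wi\le(2w+1)^t$.
\end{proof}

\begin{lemma}[Overriding]\label{lem:override}
Let $u$ have weight at most $w-8t^2$, and let $\max u<j<K$. Then $\delta_u\equiv\pi+\nu$, where $\pi\ge0$, $\|\pi\|_1\le3/2$ and $\|\nu\|_1\le1/2$. Every pattern in the support of $\pi$ or $\nu$ has maximum $j$, and its weight exceeds that of $u$ by at most $8t^2$.
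\end{lemma}

\begin{proof}
Fix $8t^2$ zero slots of $u$. Let $\pi_k$ be the distribution obtained by setting a uniformly random $k$-subset of them to level $j$. Any $i$ given slots are all chosen with probability $\binom ki/\binom{8t^2}{i}$. Hence, if $\phi$ depends on at most $t$ slots, its mean under $\pi_k$ is a polynomial in $k$ of degree at most $t$.

Interpolate at the nodes $k_0=1$ and $k_i=8i^2$ for $i\in[t]$, and evaluate at $k=0$. This gives
\[
\delta_u=\pi_0\equiv\sum_{i=0}^t\alpha_i\pi_{k_i},\qquad
\alpha_i=\prod_{l\ne i}\frac{k_l}{k_l-k_i},\qquad \sum_{i=0}^t\alpha_i=1 .
\]
For $i\ge1$,
\[
|\alpha_i|=\frac1{8i^2-1}\prod_{l\in[t]\setminus\{i\}}\frac{l^2}{|l^2-i^2|}
=\frac1{8i^2-1}\cdot\frac{2\,(t!)^2}{(t-i)!\,(t+i)!}\le\frac2{7i^2}.
\]
These bounds sum to less than $1/2$, so $1/2<\alpha_0<3/2$. Take $\pi=\alpha_0\pi_1$ and $\nu=\sum_{i\ge1}\alpha_i\pi_{k_i}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}
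The {\em class} of a pattern $u$ is $\lceil\max u/(2J)\rceil$. Let $S_e$ be the sum of $\zeta_{\max u}\delta_u$ over the patterns of class $e$. Then $\|S_e\|_1\le P2^{-e}$.

We maintain a pair $(\psi,\xi)$ with $\psi+\xi\equiv0$, starting from $(S_0,-S_0)$. We run epochs $e=1,\dots,L$ and show by induction that, after epoch $e$,
\begin{equation}\label{eq:inv}
\|\xi\|_1\le2P2^{-e},\qquad\text{and $\xi$ uses only levels at most $2Je$.}
\end{equation}
This holds for $e=0$. Epoch $e$ consists of three operations.

\begin{enumerate}[leftmargin=*]
\item Apply Lemma~\ref{lem:erase} to every atom of $\xi$. All weights in $\xi$ are now at most $t$. By \eqref{eq:J} and \eqref{eq:inv}, $\|\xi\|_1\le2^{J}P2^{-e}$.

\item Run $J$ rounds. Round $i$ uses the two levels $2J(e-1)+2i-1$ and $2J(e-1)+2i$, both of which exceed every level in $\xi$. For each atom $a\delta_u$ present in $\xi$ at the start of the round, choose the level $j$ of this pair for which $(-1)^j$ is the sign of $a$. Apply Lemma~\ref{lem:override}, add $a\pi$ to $\psi$, and replace the atom by $a\nu$. The lemma applies because the weights before round $i$ are at most $t+8t^2(i-1)\le w-8t^2$.

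\item Add $S_e$ to $\psi$ and subtract it from $\xi$.
\end{enumerate}

Each operation preserves $\psi+\xi\equiv0$. Each round at least halves $\|\xi\|_1$, so $\|\xi\|_1\le P2^{-e}$ after the second operation. The third operation then gives \eqref{eq:inv}.

Everything added to $\psi$ in the second operation lies on patterns $u$ of class $e$ and has sign $(-1)^{\max u}$. Its total mass is at most
\[
\tfrac32\sum_{i\ge0}2^{-i}\cdot2^JP2^{-e}=3\cdot2^JP2^{-e}.
\]
No other epoch changes $\psi$ on class $e$. On this class, therefore, $\psi(u)=m(u)\zeta_{\max u}$ with $1\le m(u)\le1+3\cdot2^JP\le4P^2$. The last inequality uses $2^J\le2^w\le P$.

Any patterns left after epoch $L$ have class $L+1$. Add $S_{L+1}$ to $\psi$ and subtract it from $\xi$. Then $m=1$ on that class, and $\|\xi\|_1\le3P2^{-L}$.

There are fewer than $K$ rounds in all, and each multiplies a common denominator by an integer of $\mathrm{poly}(w)$ bits. The computation thus takes time $P^{O(1)}$. \qed

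\section{Proof of Theorem~\ref{thm:lpn} and Corollary~\ref{cor:ntp}}

{\bf Parameters.} Let $\ell$ be large, and put $\rho=1-2\eta$, $d=\lceil\ell^{1/8}\rceil$ and $h=\lceil\ell/d\rceil$. Apply Proposition~\ref{prop} with $t=d-1$, taking $K=2^\kappa$ to be the least power of two above $4J\ell$. Then $L\ge2\ell$. Writing levels in binary identifies $\Uc$ with $\{0,1\}^B$, where $B=\kappa w$ and $P=2^B$. Let $r$ be the least integer with
\[
\vartheta:=\Big(\frac{1-\rho}{1+\rho}\Big)^r\le\frac1{32BP^2},
\]
and put $R=Brd$. With constants depending only on $\eta$,
\begin{equation}\label{eq:params}
\kappa=O(\log\ell),\qquad B,\,r=O(\ell^{3/8}\log^2\ell),\qquad R=O(\ell^{7/8}\log^4\ell),\qquad \|\xi\|_1\le2^{-\ell}.
\end{equation}

{\bf Shares.} Append uniform coordinates to each $\mathbf a$, and zeros to the secret, so that the dimension becomes $dh$. Let $\Fb$ be the field with $2^h$ elements, with trace $\mathrm{Tr}:\Fb\to\Fb_2$. Identify the secret $\sigma$, in a fixed $\Fb_2$-linear way, with a polynomial over $\Fb$ of degree less than $d$.

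There are $R$ shares, indexed by $p\in[B]\times[r]\times[d]$. Since $R\le2^h$, we may fix distinct points $\omega_p\in\Fb$. A {\em raw input} $x$ gives each share a value $(a_p,c_p)\in\Fb\times\Fb_2$. Its {\em hidden bits} are
\[
z_p=c_p+\mathrm{Tr}\big(a_p\,\sigma(\omega_p)\big).
\]
For every secret, $z$ is uniform when $x$ is uniform. All densities in this appendix are taken relative to the uniform distribution.

\subsection{Step 1}
\begin{lemma}[Planting parities]\label{lem:plant}
Let $T_1,\dots,T_k$ be disjoint sets of at least $d$ shares each, and let $\varsigma_1,\dots,\varsigma_k\in\{\pm1\}$. From $k$ LPN samples one can generate, in polynomial time, a raw input with density $\prod_i(1+\rho\,\varsigma_i\chi_{T_i}(z))$ in the planted case and density $1$ in the null case.
\end{lemma}

\begin{proof}
Shares outside the sets are drawn uniformly, and the sets are treated independently. Consider one set $T$ with sign $(-1)^b$, and one sample $(\mathbf a,\beta)$. Define the $\Fb_2$-linear map $\Phi:\Fb^T\to\Fb_2^{dh}$ by
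\[
\big\langle\Phi((a_p)_{p\in T}),\sigma'\big\rangle=\sum_{p\in T}\mathrm{Tr}\big(a_p\,\sigma'(\omega_p)\big)\qquad\text{for all }\sigma' .
\]
If $\sigma'$ is orthogonal to the image of $\Phi$, it vanishes at $|T|\ge d$ points, because the trace form is nondegenerate. So $\sigma'=0$, and $\Phi$ is onto.

Draw $(a_p)_{p\in T}$ uniformly from $\Phi^{-1}(\mathbf a)$. This tuple is uniform on $\Fb^T$. Draw $(c_p)_{p\in T}$ uniformly subject to $\sum_pc_p=\beta+b$.

In the null case all these values are uniform and independent. In the planted case the constraint reads $\sum_{p\in T}z_p=b+e$, and the shares are uniform subject to it. Their density is $2(1-\eta)=1+\rho$ where $\chi_T(z)=(-1)^b$, and $2\eta=1-\rho$ elsewhere.
\end{proof}

\subsection{Step 2}
For a pattern $u\in\{0,1\}^B$, define $z^u\in\{0,1\}^R$ by
\[
z^u_{(i,l,k)}=\begin{cases}u_i&\text{if }k=d,\\0&\text{if }k<d.\end{cases}
\]
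Here $u_i$ is the $i$-th bit of $u$. Put $H(z^u)=(\psi+\xi)(u)$, and $H(z)=0$ for every other string $z$. Let $W=5P^3$.

\begin{lemma}[The example distribution]\label{lem:mix}
From LPN samples one can generate independent pairs $(x,y)$, in time $2^{O(R)}$ each, with the following properties. In the null case, $y$ is uniform and independent of $x$. In the planted case there is a number $Z\le9P^3$ such that, for every pattern $u$,
\[
\Pr[z=z^u]=\frac{2m(u)}{2^RZ},\qquad
\Eb[y\mid x]=\frac{\rho\,(\psi+\xi)(u)}{2m(u)W}\quad\text{whenever }z=z^u .
\]
On all other inputs, $\Eb[y\mid x]=0$.
\end{lemma}

\begin{proof}
We mix two kinds of samplers. Each begins by drawing $y$ uniformly.

{\em The signal sampler.} We have $\hat H(T)=2^{-R}\sum_u(\psi+\xi)(u)\chi_T(z^u)$. The function $u\mapsto\chi_T(z^u)$ depends on at most $|T|$ slots, so $\hat H(T)=0$ whenever $|T|<d$. Also $\sum_T|\hat H(T)|\le\|H\|_1\le4P^3+1\le W$.

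With probability $|\hat H(T)|/W$, apply Lemma~\ref{lem:plant} to the single set $T$ with sign $y\cdot\mathrm{sgn}\,\hat H(T)$. With the remaining probability, draw $x$ uniformly. The planted density of $(x,y)$ is $1+y\rho H(z)/W$.

{\em The mask samplers.} For a pattern $u'$, apply Lemma~\ref{lem:plant} to the $Br$ sets $\{i\}\times\{l\}\times[d]$ with signs $(-1)^{u'_i}$. The planted density $A_{u'}(z)$ does not depend on $y$. It satisfies
\[
A_{u'}(z^u)=G\,\Theta_{u,u'},\qquad G=(1+\rho)^{Br},\qquad \Theta_{u,u'}=\vartheta^{\,\mathrm{dist}(u,u')},
\]
where $\mathrm{dist}$ is the Hamming distance on $\{0,1\}^B$.

{\em The mixture.} In the $\ell_\infty$ operator norm,
\[
\|\Theta-I\|=(1+\vartheta)^B-1\le2B\vartheta\le\frac1{16P^2}.
\]
So $\Theta$ is invertible, and $\|\Theta^{-1}-I\|\le1/(8P^2)$. Put $\nu=\Theta^{-1}(2m-1)$. The entries of $2m-1$ lie in $[1,8P^2]$, and $\nu$ differs from $2m-1$ by at most $1$ in each entry. Hence $\nu\ge0$. It follows that $\nu\le\Theta\nu\le8P^2$ entrywise.

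Let $Z=1+\|\nu\|_1/G$, so that $Z\le9P^3$. Run the signal sampler with probability $1/Z$, and the mask sampler for $u'$ with probability $\nu(u')/(GZ)$. The planted density is
\[
\frac1Z\Big(1+\sum_{u'}\frac{\nu(u')}GA_{u'}(z)+\frac{y\rho H(z)}W\Big).
\]
At $z=z^u$, the first two terms in the parentheses sum to $1+(\Theta\nu)(u)=2m(u)$. The stated formulas follow. In the null case every sampler outputs a uniform $x$, whatever the value of $y$.
\end{proof}

The probabilities used above are rational. They can be realized with fair coins up to total variation $2^{-\ell}$ per example, which does not affect what follows.

\subsection{Step 3}
Encode a raw input with one Boolean variable for each set of $\kappa$ shares and each assignment of values to those shares. The variable is $1$ exactly when the input agrees with the assignment. The encoding is injective and does not depend on the secret. It has
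\[
N=\binom R\kappa2^{(h+1)\kappa}=\exp\big(O(\ell^{7/8}\log\ell)\big)
\]
variables.

\begin{lemma}[The target list]\label{lem:list}
In the planted case, the encoded examples are within total variation $2^{-\ell}$ of the examples of a probabilistic decision list $f$. Its biases are nondecreasing in absolute value, and
\[
\Eb|f|\ge\Delta:=\frac{\rho\,2^{-R}}{45P^6}.
\]
\end{lemma}

\begin{proof}
Consider the following rules, in this order.
\begin{enumerate}[leftmargin=*]\itemsep=0pt
\item For each share $(i,l,k)$ with $k<d$: if $z_{(i,l,k)}=1$, the bias is $0$.
\item For each $i$ and $l$: if $z_{(i,l,d)}\ne z_{(i,1,d)}$, the bias is $0$.
\item For $j=K-1,\dots,1$ and for each slot: if the $\kappa$ bits $z_{(i,1,d)}$ of that slot spell $j$, the bias is $\rho\zeta_j/(2W)$.
\item Otherwise, the bias is $\rho\zeta_0/(2W)$.
\end{enumerate}
Each condition depends on at most $\kappa$ shares, since $\kappa\ge2$. For a fixed secret it is therefore a disjunction of encoding variables. Replace it by one rule per variable, and drop any variable that has already appeared. This yields a probabilistic decision list whose biases are nondecreasing in absolute value.

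An input gets past the first two groups exactly when $z=z^u$ for some pattern $u$. In that case
\[
f(x)=\frac{\rho\,\zeta_{\max u}}{2W}=\frac{\rho\,\psi(u)}{2m(u)W}.
\]
By Lemma~\ref{lem:mix}, $|\Eb[y\mid x]-f(x)|\le\|\xi\|_1\le2^{-\ell}$ for every $x$. Keeping the distribution of $x$ and drawing the label from $f$ thus moves the joint distribution by at most $2^{-\ell}$.

Finally, the all-zero pattern has probability at least $2^{1-R}/(9P^3)$ and bias $\rho/(10P^3)$. The product of these numbers is $\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lpn}}
Set $\epsilon=\Delta/4$. By \eqref{eq:params}, $\log(N/\epsilon)=O(\ell^{7/8}\log^4\ell)$. Run the learner on the encoded examples, and answer ``null'' if it does not return a hypothesis $g$ within its time bound. Otherwise, average $y\,g(x)$ over $\lceil100/\Delta^2\rceil$ fresh examples. Answer ``planted'' if and only if the average is at least $\Delta/4$.

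Since $4c<5$, the total time is $\exp(O(\ell^{7c/8}\log^5\ell))$. In particular, only $2^{o(\ell)}$ examples are drawn. In the planted case, Lemma~\ref{lem:list} lets us treat them as examples of $f$ at a cost of $o(1)$ in probability. With probability at least $2/3$, \eqref{eq:rule} then gives $\Eb[yg]\ge\Delta/2$. In the null case, $\Eb[yg]=0$ for every $g$.

By Hoeffding's inequality, the average deviates from its mean by $\Delta/4$ in a given direction with probability at most $e^{-100/32}<0.05$. We therefore answer ``planted'' with probability at least $0.6$ in the planted case and at most $0.05$ in the null case. \qed

\subsection{Proof of Corollary~\ref{cor:ntp}}
Use one token for each test, and two further tokens $+$ and $-$. Write an input as the sentence of its true tests, ending with $\top$. For the list $(b_j,v_j)_{j\le M}$ of Lemma~\ref{lem:list}, choose $W_{\rm kq}$ so that, under the query $\top$, the token $b_j$ has score $-j\ell$ and every other token has score $-(M+1)\ell$. Let $W_{\rm ov}$ send $b_j$ to the logits $\pm\,\mathrm{artanh}\,v_j$ on the tokens $\pm$, and to the logit $-\ell$ on all other tokens. Tokens outside the list are treated as having bias $0$.

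The first true test receives all but $Ve^{-\ell}$ of the attention, and $|v_j|\le1/2$. So the next-token distribution is within total variation $O(Ve^{-\ell})=2^{-\Omega(\ell)}$ of the label distribution of the list. The proof of Theorem~\ref{thm:lpn} draws only $2^{o(\ell)}$ examples and tolerates this error.

Given a predictor with expected total variation error $\epsilon/4$, subtract its probability for $-$ from its probability for $+$. The result has $L^1$ error at most $\epsilon/2+2^{-\Omega(\ell)}\le\epsilon$, so its sign is a decision rule. The argument above with $c=1$ now contradicts Assumption~\ref{assm}. \qed

\section{Proof of Theorem~\ref{thm:sq}}

{\bf Parameters.} Apply Proposition~\ref{prop} with $t=s-1$ and $K=\lceil\log^4n\rceil$. For large $n$ we have $J\le w\le\log n$ and $L=\Omega(\log^3n)$. Hence
\[
\|\xi\|_1\le n^{-s}/2,\qquad P^s=\exp(O(s^4\log s\,\log\log n))=n^{o(1)}.
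\]
Put $\epsilon=P^{-s}/8$.

{\bf Reference distribution.} There are $s$ groups of $n$ guard bits, each equal to $0$ with probability $1/P$. There are $w$ groups of $n$ symbols, each uniform in $\{0,\dots,K-1\}$ and encoded by $K$ indicator variables. Under $\Dc_0$, these bits and symbols are independent, and $y$ is an independent uniform sign. Thus $N=n(s+wK)\le n\log^6n$. Densities and inner products below refer to $\Dc_0$.

{\bf Target lists.} A tuple $I\in\Fb_n^{s+w}$ selects one member of each group. This gives guard bits $z\in\{0,1\}^s$ and a pattern $u\in\Uc$. The list $f_I$ begins with the $s$ rules ``$z_i=1$'', each of bias $0$. Next come the rules ``slot $i$ has level $j$'', for $j=K-1,\dots,1$ and $i\in[w]$. The last rule is $\top$, which we regard as level $0$.

A rule of level $j$ has a bias of sign $(-1)^j$. For class (i), all these biases have absolute value $1$. For class (ii), their absolute values are distinct numbers of the form $\frac12+\frac{k}{2wK}$ with $k\in[wK]$. The list is then $(s,\log^{-6}n)$-spread. In both cases,
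\[
f_I=\one\{z=0\}\,v(u),\qquad \tfrac12\le|v(u)|\le1,\qquad \mathrm{sgn}\,v(u)=\mathrm{sgn}\,\psi(u).
\]

{\bf Target distributions.} Let $\mu=c_0\psi/v$, where $c_0$ makes $\mu$ a probability distribution on $\Uc$. Since $\|\psi\|_1\ge1$, we have $c_0\le1$. Let $\Gamma(z)=(-1/(P-1))^{z_1+\dots+z_s}$. It is a product of $s$ independent factors, each with mean $0$ and variance $1/(P-1)$. Define $\Dc_I$ by the density
\[
1+\Gamma(z)\big(P\mu(u)-1\big)+y\,\one\{z=0\}\,P\mu(u)v(u).
\]
This function has mean $1$. At $z=0$ it equals $P\mu(u)(1+yv(u))\ge0$. Elsewhere it does not depend on $y$, and it is nonnegative because $|\Gamma|\le1/(P-1)$ and $|P\mu-1|\le P-1$. Hence, under $\Dc_I$, we have $\Eb[y\mid x]=f_I(x)$ exactly, and $\Eb|f_I|\ge P^{-s}/2=4\epsilon$.

{\bf Orthogonality.} Put
\[
F_I=\Gamma(z)\big(P\mu(u)-1\big)+y\,\one\{z=0\}\,Pc_0(\psi+\xi)(u).
\]
Since $\mu v=c_0\psi$, every query $\phi$ satisfies
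\begin{equation}\label{eq:sq}
\big|\Eb_{\Dc_I}\phi-\Eb_{\Dc_0}\phi-\langle\phi,F_I\rangle\big|\le\|\xi\|_1\le n^{-s}/2 .
\end{equation}
The two terms of $F_I$ are orthogonal, and $\|c_0(\psi+\xi)\|_1\le2$. Therefore
\[
\langle F_I,F_I\rangle\le(P-1)^{1-s}+4P^{1-s}\le5 .
\]

Let $I$ range over the evaluations, at $s+w$ fixed points of $\Fb_n$, of the $n^s$ polynomials of degree less than $s$. Two such tuples $I\ne I'$ select at most $s-1$ common members. Condition on $y$ and on these members. Then $F_I$ and $F_{I'}$ are independent. The first term of $F_I$ has conditional mean $0$, because some guard bit is not fixed. The second has conditional mean $0$, because at most $t$ slots are fixed and $\psi+\xi$ is $t$-balanced. Thus $\langle F_I,F_{I'}\rangle=0$, and Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_I\langle\phi,F_I\rangle^2\le5\qquad\text{for every query }\phi .
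\end{equation}

{\bf Counting.} Fix the random bits of an algorithm that makes $q$ queries. Answer each query $\phi$ by $\Eb_{\Dc_0}\phi$, and let $g$ be the output. By \eqref{eq:sq}, such an answer is valid for $\Dc_I$ unless $|\langle\phi,F_I\rangle|>\tau/2$. By \eqref{eq:bessel}, all the answers are valid for all but $20q/\tau^2$ tuples.

If $g$ is a decision rule for $\Dc_I$, then $\Eb_{\Dc_I}[yg]\ge2\epsilon$ by \eqref{eq:rule}, while $\Eb_{\Dc_0}[yg]=0$. So \eqref{eq:sq} gives $\langle yg,F_I\rangle\ge\epsilon$. By \eqref{eq:bessel}, this holds for at most $5/\epsilon^2$ tuples.

Let the oracle for $\Dc_I$ return $\Eb_{\Dc_0}\phi$ whenever that answer is valid. Averaging over $I$ and over the random bits, we obtain
\[
\frac23\le\frac{20q/\tau^2+5/\epsilon^2}{n^s}.
\]
Since $\epsilon=n^{-o(1)}$, it follows that $q\ge\tau^2n^s/40$ for large $n$. \qed

\end{document}
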